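# A characterization of the separable payoff-based learning procedures that converge in potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning procedures in which a player keeps one score per move, updates each score separately from her own realized payoff, and chooses at random as a function of the scores. Procedures are assumed real analytic, monotone, and stable when payoffs are constant. With at least three moves there is a dichotomy. Either the procedure is an explicit form of cumulative reinforcement and approaches its rest points almost surely in every finite potential game, or there is a potential game, possibly with random payoffs, where the rest point is unique and play almost surely does not converge. If unused scores stay unchanged, two moves suffice, and the only convergent procedures combine Logit choice with an averaging weight that decreases exponentially in the current perception. All others already fail in traffic games on parallel routes with driver-specific choice sets and payoff constants. For symmetric procedures that leave unused records unchanged, Logit choice remains necessary with records of any finite dimension.

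*Keywords:* Payoff-based learning; Reinforcement; Logit; Potential games; Congestion games; Stochastic approximation

## 1. Introduction

Equilibrium models of traffic presume that drivers can find an equilibrium by experience. The theory of learning in games supports this when drivers are well informed. Congestion games have a potential (Rosenthal, 1973; Monderer and Shapley, 1996), and smooth fictitious play converges in potential games for a wide class of random utility models (Hofbauer and Sandholm, 2002). A driver, however, usually observes only the route she took.

Three kinds of procedures have been proposed for this situation. The first divides the observed payoff by the probability of the move played, which restores the mean dynamics of the informed case (Leslie and Collins, 2005; see also Coucheney et al., 2015). The second accumulates payoffs into propensities and chooses in proportion to them (Harley, 1981; Erev and Roth, 1998), which leads to variants of the replicator dynamics (Hopkins, 2002). The third keeps a perception of each move and averages it with the payoff whenever that move is used (Sarin and Vahid, 1999).

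Cominetti, Melo and Sorin (2010), henceforth CMS, combined this averaging with a general random decision rule. For Logit choice they proved almost sure convergence under a noise condition that tightens as the number of players grows. Dumett and Cominetti (2018) treated two drivers and two routes at all noise levels. Bravo (2016) added visit counts and obtained convergence with positive probability under a weaker condition.

CMS asked whether a simple mechanism fed only with realized payoffs can bring players to equilibrium, and noted that their rule is one of many candidates. Here we leave both the decision rule and the updating rule unspecified, and determine which pairs succeed. We call a procedure *separable* if it keeps one score $y^s$ per move, and the change in a score depends only on that score, on whether the move was used, and on the payoff if it was. We require analyticity, monotonicity, and stability against constant payoffs. With at least three moves, such a procedure converges in all potential games if and only if, on a suitable scale,

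$$y^s_{n+1}-y^s_n=\gamma_n\Big[\mathbf 1_{\{s_n=s\}}\big(g_n-\alpha_s-\tau\ln y^s_n\big)+\nu_s-\rho y^s_n\Big],$$

where either choice is proportional to the scores, or $\tau=0$ and the logarithms of the choice probabilities form a gradient field. Every other procedure converges with probability zero in some potential game, whose payoffs may have to be random if the update is nonlinear in the payoff.

The answer is sharper when unused scores stay unchanged, as in CMS. Written in terms of perceptions, the decision rule must be Logit, and the weight given to a new observation must be proportional to $e^{-\beta y^s}$, where $\beta$ is the Logit parameter. Thus a driver must revise a poor opinion faster than a good one. Any other procedure in this class fails on a network of parallel routes. Richer records do not help: a symmetric procedure that updates only the record of the route used, from that record and the payoff, must have Logit choice in steady state. Logit is usually derived from Gumbel errors or from the choice axiom of Luce (1959). Here it follows from the requirement that drivers be able to learn.

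The sufficiency proof adapts Lyapunov functions familiar from Hofbauer and Sandholm (2002), Hopkins (2002) and Coucheney et al. (2015). Our main contribution is necessity. Börgers et al. (2004) characterize learning rules by their performance in one-person problems, while Hart and Mas-Colell (2003) and Toonsi and Shamma (2023) prove impossibility results that use games without a potential. From the passivity literature we borrow the view of a learner as an input–output system that a suitable feedback may destabilize (Fox and Shamma, 2013; Mabrok and Shamma, 2016). Banchio and Mantegazza (2022) showed that unequal updating speeds across moves can keep learners away from equilibrium, and this effect also underlies our traffic examples.

Section 2 presents the model, converts unstable feedback loops into finite games, and proves the characterization for potential games. Section 3 constructs congestion waves on parallel routes and derives the two results on Logit choice.

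Our counterexamples have many players, and in the traffic examples the drivers differ in the routes they know and in additive payoff constants. They do not address the conjecture of CMS on their own procedure with identical drivers. We do obtain the conjectured conclusion for the reweighted procedure.

## 2. Payoff-based procedures in potential games

### 2.1. The model

Fix a set of moves $S=\{1,\dots,M\}$ with $M\ge2$, and a compact interval $I$ with nonempty interior. We write $\mathbf 1$ for the vector of ones and $e_s$ for the unit vectors.

A *game* has finitely many players $i=1,\dots,N$, each with move set $S$. Payoffs lie in $I$ and are drawn at each stage from a law that depends only on the current profile of moves. The game is *deterministic* if these laws are point masses. Let $G^i$ be the expected payoff, extended to mixed profiles $\pi$, and let $F^{is}(\pi)=G^i(s,\pi^{-i})$. In a *potential game* there is a function $H$ such that each $G^i-H$ is independent of the move of player $i$.

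A *procedure* consists of a compact convex set of states $Y\subset\mathbb R^d$ with nonempty interior, a decision rule $\sigma$ from $Y$ to the strictly positive probability vectors on $S$, and updating maps $W_s:Y\times I\to\mathbb R^d$. These maps are real analytic near their domains, and there is $\bar\gamma>0$ such that $y+\bar\gamma W_s(y,g)$ always lies in $Y$. All players use the same procedure. At stage $n$, player $i$ independently draws $s^i_n$ from $\pi^i_n=\sigma(y^i_n)$, receives $g^i_n$, and sets

$$y^i_{n+1}=y^i_n+\gamma_nW_{s^i_n}(y^i_n,g^i_n).\tag{1}$$

The steps $\gamma_n\in(0,\bar\gamma]$ are deterministic, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The *mean dynamics* are

$$\dot y^i=\mathbb E\big[W_{s^i}(y^i,g^i)\mid y\big].\tag{2}$$

Their set $\mathcal E$ of rest points in $Y^N$ is nonempty by Brouwer's theorem.

We say that the procedure *converges* in a game if $\operatorname{dist}(y_n,\mathcal E)\to0$ almost surely. It *fails* if $\mathcal E$ is a single point and almost surely $\pi_n$ has no limit. Both properties are required for every initial state and every admissible sequence of steps. They exclude each other.

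A player whose moves pay constant amounts $x\in I^M$ has mean dynamics

$$\dot y=f(y,x):=\sum_s\sigma^s(y)W_s(y,x^s).$$

Throughout the paper we assume that the procedure settles down in this one-person problem.

**(A)** For each $x\in I^M$, the field $f(\cdot,x)$ has a rest point $\bar y(x)$ that attracts all of $Y$, and all eigenvalues of $J(x)=D_yf(\bar y(x),x)$ have negative real part.

The map $\bar y$ is continuous by compactness and uniqueness, hence analytic by the implicit function theorem. We call $P(x)=\sigma(\bar y(x))$ the *steady response*.

A procedure is *separable* if $Y=\prod_sY_s$ is a product of $M$ intervals and (1) reads

$$y^s_{n+1}=y^s_n+\gamma_n\big[\mathbf 1_{\{s_n=s\}}U_s(y^s_n,g_n)+V_s(y^s_n)\big],$$

with the monotonicity conditions

$$\partial_gU_s>0,\qquad \partial\sigma^s/\partial y^t<0\quad(t\ne s).\tag{3}$$

It has *no forgetting* if all $V_s$ vanish. The procedure of CMS has $Y=I^M$, $U_s=g-y$ and $V_s=0$. It satisfies our assumptions for Logit, Probit, and any other positive analytic rule obeying (3).

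A *change of scale* replaces $y^s$ by $\psi_s(y^s)$, with $\psi_s$ analytic and $\psi_s'>0$, and multiplies $U_s$ and $V_s$ by $\psi_s'$. It conjugates the mean dynamics in every game.

We use two results on bounded recursions $y_{n+1}=y_n+\gamma_n(X(y_n)+\zeta_{n+1})$, with $X$ smooth, $\zeta_n$ bounded martingale differences, and steps as above.

**(S1)** Almost surely the limit set is compact, connected and invariant for $X$, and the flow restricted to it has no proper attractor. This remains true with an additional error $o(\gamma_n)$, and the exceptional null set depends only on $(\zeta_n)$ and the steps (Benaïm, 1999, Section 4, Proposition 5.3 and Theorem 5.7).

**(S2)** Suppose $X(y^*)=0$ and $DX(y^*)$ has an eigenvalue with positive real part. Let $\zeta_n^+$ be the spectral projection of $\zeta_n$ on the unstable subspace. If $\liminf\mathbb E[|\zeta^+_{n+1}|^2\mid\mathcal F_n]>0$ on the event $\{y_n\to y^*\}$, this event has probability zero (Raimond and Tarrès, 2023, Theorem 2.2.4).

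### 2.2. Reinforcement procedures and their convergence

A separable procedure is a *reinforcement procedure* if, after a change of scale,

$$U_s(y,g)=g-\alpha_s-\tau\ln y,\qquad V_s(y)=\nu_s-\rho y\tag{4}$$

for some constants $\alpha_s,\nu_s,\tau,\rho$, and one of the following holds:

**(R1)** the scores are positive and $\sigma^s(y)=y^s/\sum_ty^t$;

**(R2)** $\tau=0$, so the logarithmic term is absent, and $\ln\sigma^s=\partial\Lambda/\partial y^s$ for some function $\Lambda$.

An example is proportional reinforcement with forgetting and residual propensities. Take (R1) with $I\subset(0,\infty)$, $\tau=\alpha_s=0$, $\rho,\nu_s>0$ and $Y_s=[\nu_s/\rho,(\nu_s+\max I)/\rho]$. With $Z=\sum_s y^s$, the one-person dynamics are

$$Z\dot\pi=(\operatorname{diag}\pi-\pi\pi^{\top})\nabla\Big[\langle x,\pi\rangle+\sum_s\nu_s\ln\pi^s\Big],\qquad \dot Z=\langle x,\pi\rangle+\sum_s\nu_s-\rho Z.$$

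The bracket is strongly concave, so (A) holds.

The family (R2) is infinite dimensional. In this example, replace $\sigma(y)$ by the local maximizer, near $y/Z$, of $\sum_sy^s\ln\pi^s$ plus a small analytic function of $\pi$. Conditions (3) and (A) persist, and the envelope theorem gives (R2).

Whenever $U_s=g-b_s(y)$, the mean dynamics take the form

$$\dot y^{is}=\sigma^s(y^i)\big[F^{is}(\pi)-\chi^s(y^i)\big],\qquad \chi^s(y)=b_s(y^s)-\frac{V_s(y^s)}{\sigma^s(y)}.\tag{5}$$

The rest points then correspond to the solutions of $\pi^i=P(F^i(\pi))$, that is, to the quantal response equilibria for $P$ (McKelvey and Palfrey, 1995).

**Proposition 1.** *A reinforcement procedure converges in every potential game. If the rest points are isolated, then $y_n$ converges almost surely to one of them.*

**Proof.** We study the mean dynamics on the scale (4). Under (R1) we also have $\ln\sigma=\nabla\Lambda$, with $\Lambda=\sum_sy^s\ln\sigma^s$. In both cases the matrix $K=D\sigma\operatorname{diag}(\sigma)$ has entries $\sigma^s\sigma^t\partial_{st}\Lambda$. It is symmetric, with zero column sums and negative off-diagonal entries. Hence it is positive semidefinite with kernel $\mathbb R\mathbf 1$. Set

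$$\Theta=\sum_s\big[\alpha_s\sigma^s+\tau\sigma^s\ln\sigma^s+(\rho y^s-\nu_s)\ln\sigma^s\big]-\rho\Lambda .$$

We have $\sum_sd\sigma^s=0$, and if $\tau\neq0$ then $\ln y^s-\ln\sigma^s$ is independent of $s$. It follows that $d\Theta=\sum_s\chi^sd\sigma^s$.

Let $\Psi(y)=H(\pi)-\sum_i\Theta(y^i)$ and $u^i=F^i(\pi)-\chi(y^i)$. By (5),

$$\nabla_{y^i}\Psi=D\sigma(y^i)^{\top}u^i,\qquad \dot\pi^i=K(y^i)u^i,\qquad \dot\Psi=\sum_i\langle u^i,K(y^i)u^i\rangle\ge0 .$$

If $\dot\Psi=0$ at a point, then all $u^i$ lie in $\mathbb R\mathbf 1$, so $\nabla\Psi=0$ and $\dot\pi=0$ there.

Let $L$ be a limit set as in (S1). If $\Psi$ were not constant on $L$, Sard's theorem would give a regular value $c$ strictly between its extreme values on $L$. The flow would map $L\cap\{\Psi\ge c\}$ into $L\cap\{\Psi>c\}$, producing a proper attractor. So $\Psi$ is constant on $L$, and $\pi$ is constant along each complete orbit in $L$.

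Along such an orbit, $y^i$ is a complete orbit of $f(\cdot,F^i(\pi))$ in $Y$. Attraction in (A) is uniform on the compact set $Y$, so $y^i=\bar y(F^i(\pi))$. Thus $L\subset\mathcal E$. The last assertion holds because $L$ is connected. □

### 2.3. Linear response and large games

In this subsection the procedure need not be separable. For $x\in\operatorname{int}I^M$ define, with all derivatives taken at $\bar y(x)$,

$$B(x)=D_xf,\qquad A(x)=\sum_sP^s(x)D_yW_s(\cdot,x^s),\qquad T_x(z)=D\sigma\,(z-J(x))^{-1}B(x).$$

The $M\times M$ matrix $T_x(z)$ describes how choice probabilities respond to small payoff variations proportional to $e^{zt}$. It is a real rational function, holomorphic for $\operatorname{Re}z\ge0$, and unaffected by changes of scale. Moreover,

$$\mathbf 1^{\top}T_x(z)=0,\qquad T_x(0)=DP(x),\qquad \lim_{z\to\infty}zT_x(z)=D\sigma\,B(x).\tag{6}$$

In the separable case $B=\operatorname{diag}(\sigma^s\partial_gU_s)$, so the last matrix has positive diagonal by (3).

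A *type* is a pair $(x,\mu)$ with $x\in\operatorname{int}I^M$ and one of the following properties:

- $\mu=\mathbf 1$;
- the procedure is separable, $\mu=\mathbf 1+e_s$, and $U_s(\bar y^s(x),\cdot)$ is not affine on $I$.

For fixed $\mu$, being a type is an open condition on $x$. Types of the second kind use random payoffs to double a player's sensitivity to one move.

**Lemma 2.** *Let $(x,\mu)$ be a type and $\bar v>0$. There are constants $c^s$ and, for small $\varepsilon\ge0$ and $|v^s|\le\bar v$, random payoffs $g^s_\varepsilon(v^s)\in I$ with mean $x^s+\varepsilon(v^s+c^s)$, such that*

$$\sum_s\sigma^s(y)\,\mathbb E\,W_s\big(y,g^s_\varepsilon(v^s)\big)=f(y,x)+\varepsilon R(y,v,\varepsilon),$$

*where $R$ is smooth and $R(\bar y(x),v,0)=B(x)\operatorname{diag}(\mu)v$. If $\mu=\mathbf 1$, the payoffs are deterministic.*

**Proof.** If $\mu^s=1$, take $g^s_\varepsilon=x^s+\varepsilon v^s$. If $\mu^s=2$, write $U=U_s(\bar y^s(x),\cdot)$ and choose $g^*\in I$ with

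$$k:=\frac{U(g^*)-U(x^s)}{U'(x^s)}-(g^*-x^s)\neq0 .$$

Put $c^s=-\bar v\operatorname{sign}k$ and $p=(v^s-c^s)/k\ge0$. Let the payoff be $g^*$ with probability $\varepsilon p$, and otherwise

$$x^s+\varepsilon\,\frac{v^s+c^s-p(g^*-x^s)}{1-\varepsilon p}.$$

The mean is as required. The derivative of $\mathbb E\,U(g^s_\varepsilon)$ at $\varepsilon=0$ is $U'(x^s)(v^s+c^s+pk)=2v^sU'(x^s)$. Taylor's formula gives $R$. □

Consider finitely many classes $j\in\mathcal J$ with types $(x^j,\mu^j)$. Let $\mathbf T(z)$ be the block diagonal matrix with blocks $T_{x^j}(z)\operatorname{diag}(\mu^j)$. Let $\phi$ be a $C^1$ map of $\mathbb R^{\mathcal J\times S}$ into itself, bounded and with bounded derivative, such that $\phi(0)=0$. Let $\phi_m$ be $C^1$ maps converging uniformly to $\phi$ together with their first derivatives.

For large $m$ we define a game $\mathcal G_m$ with $m$ players in each class. Put $\varepsilon=m^{-1/3}$ and $h=m^{-2/3}$, so that $m\varepsilon h=1$. If $n^{js}_{-i}$ players of class $j$ other than $i$ choose $s$, let

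$$Q^{-i}=\big(h\,[\,n^{js}_{-i}-mP^s(x^j)\,]\big)_{j,s}.$$

A player $i$ of class $j$ who chooses $s$ receives the payoff of Lemma 2 for her type, with $v^s=\phi^{js}_m(Q^{-i})$.

**Proposition 3.** *Assume that*

*(i) each of the equations $v=\phi(\mathbf T(0)v)$ and $v=D\phi(0)\mathbf T(0)v$ has $v=0$ as its only real solution;*

*(ii) the equation $v=D\phi(0)\mathbf T(z)v$ has a nonzero complex solution for some $z$ with $\operatorname{Re}z>0$ that is not an eigenvalue of any $A(x^j)$.*

*Then the procedure fails in $\mathcal G_m$ for all large $m$.*

**Proof.** Write $\bar y^j,J^j,B^j$ for the values at $x^j$. Constants below do not depend on $m$. For a player $i$ of class $j$, (2) reads

$$\dot y^i=f(y^i,x^j)+\varepsilon\,\mathbb E\,R^j\big(y^i,\phi^j_m(Q^{-i}),\varepsilon\big).\tag{7}$$

*Location of rest points.* By (A) and compactness, $|f(y,x^j)|\ge c|y-\bar y^j|$ on $Y$ for some $c>0$. So every rest point satisfies $y^i=\bar y^j+O(\varepsilon)$.

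Let $i,k$ belong to the same class. The laws of $Q^{-i}$ and $Q^{-k}$ differ only by an exchange of $\sigma(y^k)$ and $\sigma(y^i)$, so their total variation distance is $O(|y^i-y^k|)$. At a rest point, (7) therefore gives

$$|f(y^i,x^j)-f(y^k,x^j)|\le C\varepsilon|y^i-y^k|.$$

Since $J^j$ is invertible, $y^i=y^k$ for large $m$. This exchange argument follows Lemma 14 of CMS.

*The limiting field.* The states in which all members of each class $j$ hold a common value $\bar y^j+\varepsilon\xi^j$ form an invariant affine subspace. On it, (7) becomes $\dot\xi=X_m(\xi)$, with

$$X^j_m(\xi)=\varepsilon^{-1}f(\bar y^j+\varepsilon\xi^j,x^j)+\mathbb E\,\psi(Q^{-i}),\qquad \psi(q)=R^j(\bar y^j+\varepsilon\xi^j,\phi^j_m(q),\varepsilon).$$

We claim that $X_m$ converges in $C^1$ on bounded sets to

$$X^j(\xi)=J^j\xi^j+\psi_0(q(\xi)),\qquad \psi_0=B^j\operatorname{diag}(\mu^j)\phi^j,\qquad q^l(\xi)=D\sigma(\bar y^l)\xi^l .$$

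Taylor's formula handles the first term. The maps $\psi$ and $D\psi$ converge uniformly to $\psi_0$ and $D\psi_0$, which are bounded and continuous. The vector $Q^{-i}$ has mean $q(\xi)+O(\varepsilon)$ and variance $O(mh^2)=O(\varepsilon)$. Hence the values converge.

In the derivative of $\mathbb E\,\psi(Q^{-i})$ with respect to $\xi^l$, the explicit dependence of $\psi$ on $\xi$ contributes $O(\varepsilon)$. Let $Q^{-ik}$ omit player $k$ as well as $i$. Since $\sum_tD\sigma^t=0$, each player $k\neq i$ of class $l$ contributes

$$\varepsilon\sum_t\mathbb E\big[\psi(Q^{-ik}+he_{lt})-\psi(Q^{-ik})\big]D\sigma^t(\bar y^l+\varepsilon\xi^l)
=\varepsilon h\Big[\sum_t\partial_{lt}\psi_0(q(\xi))D\sigma^t(\bar y^l)+o(1)\Big].$$

There are $m$ or $m-1$ such players and $m\varepsilon h=1$, which proves the claim.

*Uniqueness and instability.* If $X(\xi)=0$ and $v=\phi(q(\xi))$, then $\xi^j=-(J^j)^{-1}B^j\operatorname{diag}(\mu^j)v^j$ and $q(\xi)=\mathbf T(0)v$. By (i), $v=0$ and $\xi=0$. The same argument shows that $DX(0)$ is invertible. By $C^1$ convergence, for large $m$ the field $X_m$ has exactly one zero in any fixed ball around $0$, and this zero tends to $0$. Together with the first step, this gives $\mathcal E=\{y^*\}$.

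For $v$ and $z$ as in (ii), the vector $\xi^j=(z-J^j)^{-1}B^j\operatorname{diag}(\mu^j)v^j$ is nonzero and satisfies $DX(0)\xi=z\xi$. So the Jacobian $\mathbf J$ of (7) at $y^*$ has an eigenvalue $z_m\to z$.

*Excitation.* Let $\mathbf W=(W_{s^i}(y^{*i},g^i))_i$ be the random increment at $y^*$. It has mean zero. Suppose its unstable component vanishes almost surely. Then $w\mathbf W=0$ almost surely, where $w$ is a left eigenvector of $\mathbf J$ for $z_m$.

Write the mean field as $\sum_{\mathbf s}\mathbb P_y(\mathbf s)\overline W(y,\mathbf s)$, where $\overline W$ is the expected increment given the profile $\mathbf s$. Every profile has positive probability, so $w\overline W(y^*,\mathbf s)=0$ for all $\mathbf s$. Differentiation gives

$$z_mw=w\mathbf J=w\sum_{\mathbf s}\mathbb P_{y^*}(\mathbf s)D_y\overline W(y^*,\mathbf s).$$

The last matrix is block diagonal, with blocks $A(x^j)+O(\varepsilon)$. Thus $z_m$ is an eigenvalue of one of these blocks, which contradicts (ii) for large $m$.

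The conditional second moment of the unstable noise is continuous in the state, and we have shown that it is positive at $y^*$. By (S2), $\mathbb P(y_n\to y^*)=0$.

*Mixed strategies.* For any fixed $\pi^{-i}$, the field in (7) leaves $Y$ forward invariant and is $O(\varepsilon)$-close in $C^1$ to $f(\cdot,x^j)$. By (A) and compactness, for large $m$ it has a linearly stable rest point attracting all of $Y$. On the event that $\pi_n$ converges, (S1) applied to each player shows that $y_n$ converges, almost surely. By (S1) again the limit is $y^*$. This event is therefore null. □

### 2.4. The characterization

We now test a separable procedure in two families of potential games. In the first, opponents shift all of a player's expected payoffs by the same amount.

**Lemma 4.** *If $T_x(z)\mu\not\equiv0$ for some type $(x,\mu)$, the procedure fails in a potential game. This game is deterministic if $\mu=\mathbf 1$.*

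**Proof.** Choose $s$ with $\eta:=(T_x\mu)_s\not\equiv0$. As $\eta$ vanishes at infinity, it is not constant. So there is $z_0$ with $\operatorname{Re}z_0>0$, not an eigenvalue of $A(x)$, such that $\eta(z_0)\notin\mathbb R$. Let $\Omega$ be a real $2\times2$ matrix with eigenvalue $1/\eta(z_0)$. It has no real eigenvector.

Take two classes of type $(x,\mu)$, put $w(q)=(q^{1s},q^{2s})$, and set

$$\phi^{jt}_m(q)=\phi^{jt}(q)=\frac{(\Omega w(q))_j}{\sqrt{1+|w(q)|^2}}\qquad(j=1,2,\ t\in S).$$

This does not depend on $t$, so $\sum_i(x^{s^i}+\varepsilon c^{s^i})$ is a potential for $\mathcal G_m$.

Solutions of the equations in Proposition 3 have the form $v^{jt}=u_j$, and then $w(\mathbf T(z)v)=\eta(z)u$. Both equations in (i) give $u=a\Omega u$ for a real number $a$, so $u=0$. An eigenvector of $\Omega$ for $1/\eta(z_0)$ gives (ii). □

**Lemma 5.** *If $DP(x)$ is not symmetric for some $x\in\operatorname{int}I^M$, the procedure fails in a deterministic potential game.*

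**Proof.** Write $T=T_x$ and choose $s,t$ with $T_{st}(0)\ne T_{ts}(0)$. Take two classes of type $(x,\mathbf 1)$. Define $E$ by $E^{\top}q=(q^{1s}+q^{2t},\,q^{1t}-q^{2s})$, and for $\lambda>0$ set

$$\Phi(q)=\lambda\sqrt{1+|E^{\top}q|^2},\qquad \phi=\nabla\Phi,\qquad \phi^{jr}_m(q)=\frac{\Phi(q+he_{jr})-\Phi(q)}h .$$

The game $\mathcal G_m$ has potential $\sum_ix^{s^i}+(\varepsilon/h)\Phi(Q)$, where $Q$ is defined like $Q^{-i}$ but counts all players.

Solutions of the equations in Proposition 3 have the form $v=Eu$, and

$$E^{\top}\mathbf T(z)E=\begin{pmatrix}a(z)&b(z)\\-b(z)&a(z)\end{pmatrix},\qquad a=T_{ss}+T_{tt},\quad b=T_{st}-T_{ts}.$$

At $z=0$ this matrix has no real eigenvector, which gives (i).

For (ii) it suffices to solve $\lambda\eta(z)=1$, where $\eta=a+\mathrm ib$. By (6), $z\eta(z)$ has a limit $\eta_\infty$ at infinity, with $\operatorname{Re}\eta_\infty>0$. Hence $\lambda\eta(\lambda\zeta)\to\eta_\infty/\zeta$ uniformly near $\zeta=\eta_\infty$ as $\lambda\to\infty$. Hurwitz's theorem gives a solution $z=\lambda(\eta_\infty+o(1))$. For large $\lambda$ it has positive real part and lies outside the spectrum of $A(x)$. □

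Passing the first test already determines the updating rule.

**Lemma 6.** *Consider a separable procedure with $M\ge3$ or with no forgetting. Suppose that $T_x\mu\equiv0$ for every type. Then (4) holds after a change of scale. Moreover, either $\tau\ne0$ and (R1) holds, or $\tau=0$ and $\rho\neq0$.*

**Proof.** The set $O=\bar y(\operatorname{int}I^M)$ is open, because $D\bar y=-J^{-1}B$ is invertible. We use repeatedly that analytic identities extend from an open subset to all of $Y$.

*Linearity in the payoff.* By (6), no column of $T_x$ vanishes identically. Since $T_x\mathbf 1\equiv0$, there can be no type with $\mu=\mathbf 1+e_s$. So $U_s(y^s,\cdot)$ is affine for $y\in O$, hence for all $y$. The change of scale $\psi_s'=1/\partial_gU_s$ gives $U_s=g-b_s(y)$. Thus (5) holds, and $\chi(\bar y(x))=x$.

*Two identities.* Now $B=\operatorname{diag}(\sigma)$. Letting $z\to\infty$ in $zT_x(z)\mathbf 1=0$ gives

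$$\mathcal D\sigma=0,\qquad\text{where }\ \mathcal D=\sum_t\sigma^t\frac{\partial}{\partial y^t}.\tag{8}$$

The matrix $D\sigma$ has zero column sums and negative off-diagonal entries, so its rank is $M-1$. By (8), its kernel is spanned by $\sigma$.

The equation $T_x(0)\mathbf 1=0$ then says that the nonzero vector $D\bar y\,\mathbf 1$ is a multiple of $\sigma$. Therefore $\mathcal D\chi=\kappa\mathbf 1$ for a function $\kappa$ that does not vanish on $O$. Using (8), we obtain on all of $Y$

$$\sigma^s(y)\,b_s'(y^s)-V_s'(y^s)=\kappa(y)\qquad(s\in S).\tag{9}$$

*The $V_s'$ equal one common constant.* This is clear without forgetting, so let $M\ge3$.

Suppose first that $b_s'\equiv0$ for some $s$. Then $\kappa$ depends only on $y^s$. For $t\ne s$, differentiate equation $t$ of (9) with respect to a third score. By (3) we get $b_t'\equiv0$. Thus $V_s'(y^s)=V_t'(y^t)$ for all $t$ and $y$, and the claim follows.

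Otherwise, work in a box where no $b_s'$ vanishes. Applying $\mathcal D$ to (9) gives $(\sigma^s)^2b_s''-\sigma^sV_s''=\mathcal D\kappa$. Substituting $\sigma^s=(\kappa+V_s')/b_s'$, we find that the polynomials

$$p_{s,y^s}(k)=\frac{b_s''}{(b_s')^2}(k+V_s')^2-\frac{V_s''}{b_s'}(k+V_s')$$

all take the same value at $k=\kappa(y)$.

Fix $y^s$ and $y^t$, with $s\ne t$, and vary a third score. By (3) and (9), $\kappa$ runs through an interval, so $p_{s,y^s}=p_{t,y^t}$. Hence all these polynomials equal a single polynomial $p$.

If $p=0$, all $b_s'$ and $V_s'$ are constant. Then $\sigma$ is a function of the scalar $\kappa$, contradicting $\operatorname{rank}D\sigma\ge2$. So $p\neq0$. The continuous function $-V_s'$ takes its values among the roots of $p$ and is therefore constant. Then $V_s''=0$, and $-V_s'$ is a double root of $p$, whose degree is at most two. It is thus the same for all $s$.

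*Conclusion.* Write $V_s'=-\rho$, so that $\sigma^sb_s'=\kappa-\rho$. If $\kappa\equiv\rho$, the $b_s$ are constant and (4) holds with $\tau=0$. Also $\rho\ne0$, since $\kappa\neq0$ on $O$.

Otherwise, work in a box where $\kappa\neq\rho$ and put $w_s=1/b_s'$. Then $\sigma^s=(\kappa-\rho)w_s$, and (8) gives

$$0=\mathcal D\ln\sigma^s=\frac{\mathcal D\kappa}{\kappa-\rho}+(\kappa-\rho)\,w_s'(y^s).$$

So $w_s'(y^s)$ does not depend on $s$, and is therefore constant. This constant is nonzero because $\sigma^s=w_s/\sum_tw_t$ is not constant. Call it $1/\tau$.

After translating the scores, we have $y^sb_s'=\tau$ and $\sigma^s\sum_ty^t=y^s$ on the box, hence on $Y$. These identities show that neither the scores nor their sum can vanish, and (3) then forces $y^s>0$. This gives (4) and (R1). □

**Theorem 7.** *Consider an analytic separable procedure satisfying (A) and (3), with $M\ge3$ or with no forgetting. If it is a reinforcement procedure, it converges in every potential game. Otherwise it fails in some potential game, which can be taken deterministic when the $U_s$ are affine in the payoff.*

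**Proof.** The first assertion is Proposition 1. For the second, suppose the procedure fails in no potential game. By Lemmas 4 and 6, it has the form (4), and we only need to establish (R2) when $\tau=0$ and $\rho\ne0$.

By Lemma 5, the form $\sum_sx^sdP^s$ is closed. Since $\chi$ inverts $\bar y$, the form

$$\sum_s\chi^sd\sigma^s=\sum_s\alpha_sd\sigma^s+\sum_s(\rho y^s-\nu_s)\,d\ln\sigma^s$$

is closed on $O$, hence on $Y$. As $\rho\neq0$, we get $\sum_sdy^s\wedge d\ln\sigma^s=0$. Since $Y$ is convex, $\ln\sigma$ is a gradient.

If the $U_s$ are affine in the payoff, all types have $\mu=\mathbf 1$, so only deterministic games were used. □

## 3. An application to traffic games

A *traffic game* has a finite set of parallel routes. Route $r$ has a mean travel time $c^r_u$ that is nondecreasing in its load $u$. Driver $i$ knows $M$ distinct routes $r(i,1),\dots,r(i,M)$. Her expected payoff from move $s$ is $a^{is}-c^r_u$, where $r=r(i,s)$ and the constant $a^{is}$ accounts, for instance, for her access time. The realized payoff may be random, with a law depending on the driver, the route and its load.

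Rosenthal's potential, plus $\sum_ia^{is^i}$, is a potential for this game. The model of CMS is the case in which all drivers know all routes and the constants vanish. Random observations and user-specific constants are both mentioned there as variants.

In this section the procedure keeps *separate records*. This means that $Y=\prod_sY_s$ with $Y_s\subset\mathbb R^{d_s}$, and that using move $s$ changes only the record $y^s$, by $\gamma_nU_s(y^s,g)$. A record could hold, for example, several moving averages and a measure of variability. We also assume that routes are substitutes in steady state:

$$\partial P^s/\partial x^t<0\quad\text{on }\operatorname{int}I^M\qquad(t\neq s).\tag{10}$$

By (A), $\bar y^s$ is the unique zero of $U_s(\cdot,x^s)$, so it depends only on $x^s$. Put $A_s(x^s)=D_yU_s(\bar y^s,x^s)$. Then

$$J(x)=A(x)=\operatorname{diag}\big(P^s(x)A_s(x^s)\big)_{s\in S},\tag{11}$$

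and every pole of column $s$ of $T_x$ is an eigenvalue of $P^s(x)A_s(x^s)$.

Separable procedures with no forgetting belong to this class. For them (A) gives $\partial_yU_s<0$ at $(\bar y^s,x^s)$, so $d\bar y^s/dx^s>0$, and (10) follows from (3).

### 3.1. Congestion waves

Lemma 4 used shocks common to all the moves of a player. We now approximate such shocks by congestion alone. Place many routes on a circle, as one would place departure times over a day, and let each driver choose among nearby routes. A long wave of congestion changes all her alternatives by almost the same amount. If she reacts to this common change, her reaction can feed the wave.

**Proposition 8.** *Consider a procedure with separate records satisfying (A) and (10). If $T_x\mu\not\equiv0$ for some type $(x,\mu)$, the procedure fails in a traffic game. All routes of this game have the same strictly increasing travel time function, whose increments $c_u-c_{u-1}$ can be made arbitrarily small. The game is deterministic if $\mu=\mathbf 1$.*

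**Proof.** *Two kinds of drivers.* Choose $s_0$ with $\eta:=(T_x\mu)_{s_0}\not\equiv0$. This rational function vanishes at infinity, so it has a pole $z_1$, and $z_1\ne0$ by (A). For $x'$ near $x$, the pair $(x',\mu)$ is a type and $\tilde\eta:=(T_{x'}\mu)_{s_0}\not\equiv0$.

For each $s$, the set of $x'$ for which $z_1$ is an eigenvalue of $P^s(x')A_s(x'^s)$ is closed. It has empty interior, because varying another coordinate of $x'$ leaves $A_s$ fixed and changes $P^s$ strictly, by (10). We can therefore choose $x'$ so that $z_1$ is not a pole of $\tilde\eta$.

Then $\eta/\tilde\eta$ is not constant, and it takes a nonreal value at some $z_0$ with $\operatorname{Re}z_0>0$. So there are real $a,a'$ with $a\eta(z_0)+a'\tilde\eta(z_0)=-\mathrm i$. The function $1-\mathrm i(a\eta+a'\tilde\eta)$ vanishes at $z_0$ and tends to $1$ at infinity.

Approximate $ae_{s_0}$ and $a'e_{s_0}$ by $o/k$ and $o'/k$, where $k$ is a positive integer and each of $o,o'\in\mathbb Z^M$ has distinct entries. If the approximation is close enough, Hurwitz's theorem shows that the nonconstant function

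$$\omega(z)=1-\frac{\mathrm i}k\big[\langle o,T_x(z)\mu\rangle+\langle o',T_{x'}(z)\mu\rangle\big]\tag{12}$$

has a zero with positive real part.

*The network.* Let the routes be the integers modulo $L$, with $L$ large. Put $\theta=2\pi/L$ and $\lambda=1/(k\theta)$. For each route $r$, create a class of type $(x,\mu)$ that knows the routes $(r+o_s)_s$, and a class of type $(x',\mu)$ that knows $(r+o'_s)_s$. Write $r(j,s)$ for the route of move $s$ in class $j$, and define

$$\ell_r(q)=\sum_{r(j,s)=r}q^{js},\qquad \phi^{js}(q)=-\tanh\big(\lambda\,\ell_{r(j,s)}(q)\big),\qquad \phi^{js}_m(q)=\phi^{js}(q+he_{js}).$$

For every route, $\sum_{r(j,s)=r}P^s(x^j)=2$. Hence $\mathcal G_m$ is a traffic game with travel times

$$c_u=1+\varepsilon\tanh\big(\lambda h(u-2m)\big).$$

Their increments are positive and at most $\lambda/m$.

It remains to check the hypotheses of Proposition 3. Solutions of its equations have the form $v^{js}=w_{r(j,s)}$. For such vectors, write $\ell(\mathbf T(z)v)=\Gamma(z)w$.

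*Condition (i).* By (6) and (10), $\Gamma(0)$ has zero column sums and nonpositive off-diagonal entries. Both equations in (i) imply that $w_r$ and $(\Gamma(0)w)_r$ have strictly opposite signs whenever $w_r\neq0$.

Let $\mathcal R^+=\{r:w_r>0\}$. The sum $\sum_{r\in\mathcal R^+}\Gamma_{rr'}(0)$ is nonnegative for $r'\in\mathcal R^+$ and nonpositive otherwise. Therefore $\sum_{r\in\mathcal R^+}(\Gamma(0)w)_r\ge0$. Each term of this sum is negative, so $\mathcal R^+$ is empty. The same argument applies to $-w$, and thus $w=0$.

*Condition (ii).* The vector $w_r=e^{\mathrm i\theta r}$ is an eigenvector of $\Gamma(z)$, with eigenvalue

$$\widehat\Gamma(z)=\sum_{s,t}\Big[T_x(z)_{st}\,e^{\mathrm i\theta(o_t-o_s)}+T_{x'}(z)_{st}\,e^{\mathrm i\theta(o'_t-o'_s)}\Big]\mu^t .$$

Expand in $\theta$. The columns of $T_x$ and $T_{x'}$ sum to zero, so the constant term vanishes, as do the first order terms in $o_t$ and $o_t'$. Comparing with (12),

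$$1+\lambda\widehat\Gamma(z)=\omega(z)+O(\theta),$$

locally uniformly on $\operatorname{Re}z>0$. For large $L$, the left side therefore has a zero in this half-plane. By (11) and (A), that zero is not an eigenvalue of $A(x)$ or $A(x')$. This proves (ii). We fix such an $L$ and then take $m$ large. □

### 3.2. One perception per route

Given $\beta>0$ and positive constants $w_s$, the *weighted Logit procedure* is

$$\sigma^s(y)=\frac{w_se^{\beta y^s}}{\sum_tw_te^{\beta y^t}},\qquad y^s_{n+1}=y^s_n+\gamma_n\mathbf 1_{\{s_n=s\}}\frac{g_n-y^s_n}{w_se^{\beta y^s_n}},\tag{13}$$

on compact intervals $Y_s\supset I$. It satisfies (A) and (3). The score $y^s$ is the perceived payoff of route $s$, and updating it requires neither the other perceptions nor the choice probabilities.

**Theorem 9.** *Let $M\ge2$, and consider an analytic separable procedure with no forgetting that satisfies (A) and (3). If it is a weighted Logit procedure up to a change of scale, it converges in every potential game, and in particular in every traffic game. Otherwise it fails in some traffic game, which can be taken deterministic when the $U_s$ are affine in the payoff.*

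**Proof.** The change of scale $y^s\mapsto w_se^{\beta y^s}/\beta$ turns (13) into (4) and (R1), with

$$\tau=1/\beta,\qquad \alpha_s=\tau\ln(\beta/w_s),\qquad \rho=\nu_s=0 .$$

Every choice of $\tau>0$ and $(\alpha_s)$ arises in this way. Proposition 1 gives the first assertion.

Suppose now that the procedure fails in no traffic game. By Proposition 8, the hypothesis of Lemma 6 holds. With no forgetting, $\rho=\nu_s=0$, so the lemma gives (R1) with $\tau\neq0$. On this scale $J=-(\tau/\sum_t\bar y^t)\,\mathrm{Id}$, and (A) forces $\tau>0$. In the affine case all types have $\mu=\mathbf 1$, so only deterministic games were used. □

**Corollary 10.** *(a) The averaging rule $U_s=g-y$ of CMS fails in some deterministic traffic game, whichever positive analytic decision rule satisfying (3) it is combined with.*

*(b) Consider the traffic game of CMS, and let $\delta=\max_{r,u}(c^r_u-c^r_{u-1})$. The procedure (13) with equal constants $w_s$ has the same rest points as their Logit procedure with common parameter $\beta$. It approaches this set almost surely for all $\beta$ and $N$. If $\beta\delta<2$, it converges almost surely to the unique rest point.*

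**Proof.** There is only one scale on which $U_s(y,g)$ vanishes exactly at $g=y$. On this scale the averaging weight in (13) is not constant, so (a) follows from Theorem 9. In (b), the rest points of both procedures solve $y^i=F^i(\pi)$ with $\pi^i=\sigma(y^i)$. When $\beta\delta<2$, this system has exactly one solution by Theorem 15 of CMS. Convergence follows from Theorem 9. □

### 3.3. The symmetric case with arbitrary records

We call a procedure *symmetric* if permuting the coordinates of $x$ permutes those of $P(x)$ in the same way.

**Theorem 11.** *Let $M\geq2$, and consider a symmetric analytic procedure with separate records of any finite dimension, satisfying (A) and (10). Either it fails in some deterministic traffic game, or there is $\beta>0$ such that*

$$P^s(x)=\frac{e^{\beta x^s}}{\sum_te^{\beta x^t}}\qquad\text{for all }x\in I^M .$$

*Conversely, each of these responses is produced by such a procedure that converges in every traffic game.*

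**Proof.** The converse is provided by (13) with equal constants.

Suppose the procedure fails in no deterministic traffic game. Proposition 8 gives $T_x\mathbf 1\equiv0$ for every $x\in\operatorname{int}I^M$. The first column of $T_x$ is nonzero at $z=0$ by (10) and vanishes at infinity, so it has a pole. Since the columns add up to zero, another column has the same pole.

Let $a_{sk}(x^s)$ be the $k$-th smallest modulus of an eigenvalue of $A_s(x^s)$. These functions are continuous and positive. By (11), for each $x$ there are indices $t\ne1$, $k$ and $l$ such that

$$P^1(x)\,a_{1k}(x^1)=P^t(x)\,a_{tl}(x^t).$$

These finitely many equations define relatively closed sets that cover $\operatorname{int}I^M$. One of them therefore contains an open box. On this box,

$$\ln\big(P^1(x)/P^t(x)\big)=\varphi_1(x^1)-\varphi_t(x^t)$$

for some functions $\varphi_1,\varphi_t$, which are smooth because $P$ is.

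The identity $DP\,\mathbf 1=T_x(0)\mathbf 1=0$ gives $\varphi_1'(x^1)=\varphi_t'(x^t)$. Both derivatives thus equal a constant $\beta$, and $\ln(P^1/P^t)=\beta(x^1-x^t)+c$ on the box. By analyticity this holds on $I^M$. Symmetry gives $c=0$ and extends the formula to every pair of moves. Finally, (10) gives $\beta>0$. □

In particular, consider the Probit model of route choice (Daganzo and Sheffi, 1977) with independent, identically distributed errors. No analytic procedure with separate records that satisfies (A) and has this steady response converges in all traffic games.

Several questions remain. For two moves with forgetting, (8) and (9) have further solutions, such as proportional choice with $b_s=-ay^2$ and $V_s=\nu_s-\rho y-ay^2$, and we have not listed them all. Our waves need many routes, so the class of convergent procedures may be larger when all drivers share the same $M$ routes. Finally, procedures that combine several statistics per route with forgetting, as do those based on empirical frequencies of use, fall outside both Theorem 7 and Theorem 11. Proposition 3 applies to them whenever the assumptions on general procedures in Section 2.1 hold, and could serve as a starting point for their classification.

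## References

Banchio, M., Mantegazza, G., 2022. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Benaïm, M., 1999. Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII. Lecture Notes in Math., vol. 1709. Springer, pp. 1–68.

Börgers, T., Morales, A., Sarin, R., 2004. Expedient and monotone learning rules. Econometrica 72, 383–405.

Bravo, M., 2016. An adjusted payoff-based procedure for normal form games. Math. Oper. Res. 41, 1469–1483.

Cominetti, R., Melo, E., Sorin, S., 2010. A payoff-based learning procedure and its application to traffic games. Games Econ. Behav. 70, 71–83.

Coucheney, P., Gaujal, B., Mertikopoulos, P., 2015. Penalty-regulated dynamics and robust learning procedures in games. Math. Oper. Res. 40, 611–633.

Daganzo, C., Sheffi, Y., 1977. On stochastic models of traffic assignment. Transp. Sci. 11, 253–274.

Dumett, M., Cominetti, R., 2018. On the stability of an adaptive learning dynamics in traffic games. arXiv:1807.01256.

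Erev, I., Roth, A., 1998. Predicting how people play games: Reinforcement learning in experimental games with unique, mixed strategy equilibria. Amer. Econ. Rev. 88, 848–881.

Fox, M., Shamma, J., 2013. Population games, stable games, and passivity. Games 4, 561–583.

Harley, C., 1981. Learning the evolutionarily stable strategy. J. Theor. Biol. 89, 611–633.

Hart, S., Mas-Colell, A., 2003. Uncoupled dynamics do not lead to Nash equilibrium. Amer. Econ. Rev. 93, 1830–1836.

Hofbauer, J., Sandholm, W., 2002. On the global convergence of stochastic fictitious play. Econometrica 70, 2265–2294.

Hopkins, E., 2002. Two competing models of how people learn in games. Econometrica 70, 2141–2166.

Leslie, D., Collins, E., 2005. Individual Q-learning in normal form games. SIAM J. Control Optim. 44, 495–514.

Luce, R.D., 1959. Individual Choice Behavior. Wiley, New York.

Mabrok, M., Shamma, J., 2016. Passivity analysis of higher order evolutionary dynamics and population games. In: Proc. 55th IEEE Conference on Decision and Control.

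McKelvey, R., Palfrey, T., 1995. Quantal response equilibria for normal form games. Games Econ. Behav. 10, 6–38.

Monderer, D., Shapley, L., 1996. Potential games. Games Econ. Behav. 14, 124–143.

Raimond, O., Tarrès, P., 2023. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

Rosenthal, R., 1973. A class of games possessing pure-strategy Nash equilibria. Internat. J. Game Theory 2, 65–67.

Sarin, R., Vahid, F., 1999. Payoff assessments without probabilities: A simple dynamic model of choice. Games Econ. Behav. 28, 294–309.

Toonsi, S., Shamma, J., 2023. Higher-order uncoupled dynamics do not lead to Nash equilibrium — except when they do. In: Advances in Neural Information Processing Systems 36.
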